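# A Short Proof of the Convergence of Weighted AdaGrad with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Shen [16] proved that weighted coordinate-wise AdaGrad with heavy ball or Nesterov momentum converges at the rate $O\left(\frac{\log T}{\sqrt T}\right)$ on smooth non-convex problems, provided the stochastic gradients are unbiased and have bounded second moment. We give a self-contained proof of about one page. It covers the same weights and momentum parameters, and its explicit constant is no larger. The main difficulty is that the learning rate depends on the current gradient. We resolve it with a one-line inequality that holds for any positive square-integrable denominator: the price of the dependence is the gap between the root mean square of the denominator and its mean.

## 1 Introduction

We consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[\tilde f(x,\xi)], \tag{1}$$

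where $f$ may be non-convex, has a finite infimum $f^*$, and satisfies

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \forall x,y\in\mathbb R^d.$$

Only noisy gradients of $f$ are available. The AdaUSM algorithm of Zou and Shen [16] (see also the later version [12]) addresses problem (1) by combining momentum with a weighted adaptive learning rate. Their convergence proof uses seven lemmas, and most of its length is spent on these two ingredients.

**Momentum mechanisms** With heavy ball [11] or Nesterov [9] momentum, each step depends on all earlier gradients. The proof in [16] unrolls this dependence and estimates the resulting double sums. A known alternative is to follow a shifted iterate that moves without momentum. This device comes from Ghadimi et al. [4] and Yang et al. [15], and Hong and Lin [6] applied it to AdaGrad with heavy ball momentum. We use it too.

**Adaptive learning rate** In each coordinate, AdaGrad [3, 8] moves along $u=g/b$, where the denominator $b$ depends on the stochastic gradient $g$. Hence $-u$ need not be a descent direction on average. Ward et al. [14] replaced $1/b$ by a proxy that is known before $g$ is drawn, and then estimated the error. Their method is used in [16] and in the simplified analysis of Défossez et al. [2]. Other proxies appear in [13, 6, 7]. Each of these arguments estimates a difference of two reciprocals.

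In this paper we read the relation as $g=bu$ and approximate $b$ itself. Put $G=\mathbb Eg$ and $\beta=\sqrt{\mathbb Eb^2}$. Then

$$G-\beta\,\mathbb Eu=\mathbb E[(b-\beta)u],\qquad \mathbb E(b-\beta)^2=2\beta(\beta-\mathbb Eb).$$

A single use of the Cauchy–Schwarz inequality therefore bounds the bias of $\beta u$ as an estimator of $G$. It remains only to bound $\beta-\mathbb Eb$, which the triangle inequality does. Our contributions are as follows:

- We replace the proxy error estimate of [14, 16, 2] by a general inequality with a one-line proof (Lemma 1).
- Combining it with the shifted iterate, we prove the main theorem of [16] in full, without unrolling the momentum, tuning Young's inequality or splitting into cases.
- The resulting constant is term by term at most that of [16], and it does not depend on the interpolation factor between the two kinds of momentum.

## 2 Notations and Preliminaries

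**Notations** We write $g_t$ for the stochastic gradient drawn at $x_t$, and $\mathbb E_t$ for expectation conditional on everything before that draw. We abbreviate $G_t=\nabla f(x_t)$ and $\Delta=f(x_1)-f^*$. A second subscript denotes a coordinate. Squares, square roots and quotients of vectors act on each coordinate, as does adding a scalar. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meanings.

**Assumption** The hypotheses on the noise are those of [16]. For every $t$,

(A1) $\mathbb E_t\, g_t=\nabla f(x_t)$;

(A2) $\mathbb E_t\|g_t\|^2\le\sigma^2$.

**Unified stochastic momentum scheme** Fix $\eta>0$, a momentum factor $0\le\mu<1$ and an interpolation factor $0\le\lambda\le 1/(1-\mu)$. Given directions $u_1,u_2,\ldots$, the scheme of [16] starts from $x_1\in\mathbb R^d$ and $m_0=0$ and iterates

$$\text{(USM):}\quad\begin{cases} m_t=\mu m_{t-1}-\eta u_t,\\ x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).\end{cases}\tag{2}$$

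The choice $\lambda=0$ gives heavy ball momentum, and $\lambda=1$ gives Nesterov momentum.

## 3 Weighted AdaGrad with Momentum

Let $\epsilon>0$, and let $a_1,a_2,\ldots$ be positive deterministic weights. Put $A_t=\sum_{i=1}^t a_i$ and $\bar a_t=A_t/t$.

**Algorithm 1 (AdaUSM [16]).** Set $v_0=0$. For $t=1,\ldots,T$, draw $g_t$, compute

$$v_t=v_{t-1}+a_tg_t^2,\qquad b_t=\epsilon+\sqrt{v_t/\bar a_t},\qquad u_t=g_t/b_t, \tag{3}$$

and update $m_t$ and $x_{t+1}$ by Eq. (2).

Multiplying all the weights by a constant does not change the iterates. We therefore normalize $a_1=1$, as is done in the proof of [16, Lemma 7]. For other normalizations, replace $A_T$ by $A_T/a_1$ in the bounds below.

### 3.1 Main results

We now state the theorem. Its complete proof is in the supplementary material.

**Theorem 1.** *Run AdaUSM under (A1) and (A2) with non-decreasing weights. For every $T\ge1$ and $\delta>0$, with probability at least $1-\delta^{2/3}$,*

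$$\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{B(T)}{\delta},$$

*where, with $\ell_T=\log\left(1+\sigma^2A_T/\epsilon^2\right)$,*

$$B(T)=\frac{\sqrt{2\epsilon^2+2\sigma^2T}}{\eta T}\left[2(1-\mu)\Delta+\left(\frac{2L\eta^2d}{(1-\mu)^2}+2\sigma\eta d\right)\ell_T\right].$$

*In particular, if $A_T=O(T^\gamma)$ for some $\gamma>0$, then $B(T)=O\left(\frac{\log T}{\sqrt T}\right)$.*

**Remark 1.** This contains Theorem 1 of [16]. The constant established there, by Lemmas 5–7, is

$$C(T)=\frac{\sqrt{2\epsilon^2+2\sigma^2T}}{\eta T}\left[\frac{2\Delta}{1+\lambda\mu}+\left(\frac{2(1+2\lambda)^2L\eta^2d}{(1+\lambda\mu)(1-\mu)^3}+\frac{4\sigma\eta d}{1-\mu}\right)\ell_T\right].$$

The condition $\lambda\le1/(1-\mu)$ gives $(1+\lambda\mu)(1-\mu)\le1$, so $B(T)\le C(T)$ term by term.

**Remark 2.** The later version [12] states the result as a moment bound at a uniformly random iterate. The Proposition in Section B has that form.

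Taking $\mu=0$ and $a_t=1$ gives the result for the original algorithm.

**Corollary 1.** *Under (A1) and (A2), coordinate-wise AdaGrad satisfies, with probability at least $1-\delta^{2/3}$,*

$$\min_{1\le t\le T}\|\nabla f(x_t)\|^2\le\frac{2\sqrt{2\epsilon^2+2\sigma^2T}}{\delta T}\left[\frac{\Delta}{\eta}+(L\eta+\sigma)\,d\log\left(1+\frac{\sigma^2T}{\epsilon^2}\right)\right].$$

## 4 Relationship with Earlier Proofs

In this section we say which parts of the argument are inherited and what has been removed.

### 4.1 The original proof

| Task | In [16] | Here |
|---|---|---|
| Dependence of $b_t$ on $g_t$ | Lemma 4; Eqs. (17)–(29) | Lemma 1 and Step 1 |
| Momentum | Lemmas 2, 3, 6; Eqs. (10)–(16), (42)–(56) | Lemma 2 |
| Logarithmic sum | Lemmas 1, 7 | Step 2 |
| Removing the denominator | Lemma 5 | Step 3 |

The ideas in the last two rows are due to Ward et al. [14] and were adapted to weights in [16]. Lemma 2 is the shifted-iterate argument of [4, 15]. For $\lambda=0$ it appears, up to constants, in [6, Section 5].

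The part we have not seen elsewhere is Lemma 1 and its use in Step 1. Its opening inequality, $G^2-2Gh\le(G-h)^2$, is standard for SGD with biased gradients; see [1]. The scale $\beta$ plays the role of the proxy in [14]. Choosing it to be exactly the root mean square makes $\mathbb E(b-\beta)^2$ factor, and this removes the computation.

### 4.2 Later proofs

**Défossez et al.** The closest simplified analysis is [2]. Its Lemma 5.1 follows the same route as [16, Lemma 4]. It expands a difference of reciprocal square roots and splits the result into two terms. It then applies Young's inequality to each term with a different parameter, and treats a vanishing second moment separately. None of these operations is needed here. The main theorems of [2] assume almost surely bounded stochastic gradients, with the extension to second moments given as a sketch. Momentum, which is of Adam type there, requires a separate proof.

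**Wang et al.** The analysis in [13] takes the previous denominator as the proxy, and it also uses a conditional Cauchy–Schwarz inequality. It covers the more general affine variance condition, and it becomes short under (A2). However, it sums the errors by using that the learning rates are non-increasing, which fails for the weighted rates in Eq. (3). It also leaves a term of order $\sigma^2/\epsilon$, where $\epsilon$ is the initial denominator. Theorem 1 depends on $1/\epsilon$ only logarithmically.

**Other analyses** Hong and Lin [6] bound the proxy error pointwise, using almost sure or sub-Gaussian control of the noise, which (A2) does not provide. Gratton and Toint [5] treat a large family of preconditioners under a noise condition stronger than bounded variance. Liu [7] adds a free parameter to the proxy of [14] to handle heavy tails. For a different algorithm, Patitucci and Mokhtari [10] combine the shifted iterate with a bound on the covariance between the noise and the reciprocal denominator.

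## 5 Conclusion

The convergence of AdaUSM rests on two facts that do not involve the AdaGrad formula. Dividing a gradient by a random denominator creates an error governed by the gap between the denominator's root mean square and its mean. Momentum changes only the constants in the summed descent inequality. In both cases the error is a multiple of the squared direction, and the AdaGrad formula makes the sum of these squares logarithmic.

---

# Supplementary Material

Section A proves two general lemmas, and Section B applies them to AdaUSM. No result from the references is used.

## A Preliminary lemmas

The first lemma handles a random denominator. It holds for conditional expectations with the same proof.

**Lemma 1.** *Let $b>0$ and $u$ be square-integrable real random variables. Put $G=\mathbb E[bu]$ and $\beta=\sqrt{\mathbb Eb^2}$. Then*

$$\frac{G^2}{2\beta}\le G\,\mathbb Eu+(\beta-\mathbb Eb)\,\mathbb Eu^2 .$$

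*Proof.* By the Cauchy–Schwarz inequality and the identity $\mathbb E(b-\beta)^2=2\beta(\beta-\mathbb Eb)$,

$$G^2-2\beta G\,\mathbb Eu\le(G-\beta\,\mathbb Eu)^2=\big(\mathbb E[(b-\beta)u]\big)^2\le2\beta(\beta-\mathbb Eb)\,\mathbb Eu^2.\qquad\square$$

The second lemma handles momentum and is deterministic.

**Lemma 2.** *For arbitrary $u_1,\ldots,u_T\in\mathbb R^d$, the iterates of Eq. (2) satisfy*

$$\sum_{t=1}^T\langle G_t,u_t\rangle\le\frac{(1-\mu)\Delta}{\eta}+\frac{L\eta}{(1-\mu)^2}\sum_{t=1}^T\|u_t\|^2 .$$

*Proof.* Let $c=\frac{\mu}{1-\mu}-\lambda\mu\ge0$ and $z_t=x_t+c\,m_{t-1}$. Then $z_1=x_1$, and

$$h_t:=z_{t+1}-z_t=\frac{m_t-\mu m_{t-1}}{1-\mu}=-\frac{\eta}{1-\mu}\,u_t .$$

The segment from $z_t$ to $z_{t+1}$ lies within distance $c\|m_{t-1}\|+\|h_t\|$ of $x_t$. By the mean value theorem and smoothness,

$$f(z_{t+1})-f(z_t)\le\langle G_t,h_t\rangle+L\big(c\|m_{t-1}\|+\|h_t\|\big)\|h_t\|. \tag{4}$$

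Let $M=(\sum_{t=1}^T\|m_t\|^2)^{1/2}$ and $H=(\sum_{t=1}^T\|h_t\|^2)^{1/2}$. Since $m_t=\mu m_{t-1}+(1-\mu)h_t$ and $m_0=0$, the triangle inequality gives $M\le\mu M+(1-\mu)H$, that is, $M\le H$. Summing Eq. (4) and applying Cauchy–Schwarz, we get

$$-\Delta\le\sum_{t=1}^T\langle G_t,h_t\rangle+L(c+1)H^2 .$$

The claim follows on using $c+1\le\frac1{1-\mu}$ and substituting $h_t=-\frac{\eta}{1-\mu}u_t$. $\square$

## B Proof of Theorem 1

The theorem follows from a moment bound.

**Proposition.** *In the setting of Theorem 1, let $\tau$ be uniform on $\{1,\ldots,T\}$ and independent of the run. Then*

$$\left(\mathbb E\|\nabla f(x_\tau)\|^{4/3}\right)^{3/2}\le B(T).$$

*Proof of Theorem 1 assuming the Proposition.* Markov's inequality for $\|G_\tau\|^{4/3}$ shows that $\|G_\tau\|^2>B(T)/\delta$ has probability at most $\delta^{2/3}$. Since $\min_{t\le T}\|G_t\|\le\|G_\tau\|$, the theorem follows. $\square$

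*Proof of the Proposition.* Put $w_t=a_t/\bar a_t$ and $R_t=\sqrt{\mathbb E_t\|b_t\|_\infty^2}$. The monotonicity of the weights, the normalization $a_1=1$ and (A2) give

$$w_t\ge1,\qquad \bar a_t\ge1,\qquad \mathbb E\|v_t\|_1\le\sigma^2A_t. \tag{5}$$

Also $|u_{t,k}|\le1$, $\|G_t\|\le\sigma$ and $R_t\ge\epsilon$, so all the expectations below are finite.

**Step 1: one iteration.** Fix $t$ and $k$. The number $p=\epsilon+\sqrt{v_{t-1,k}/\bar a_t}$ is known before $g_t$ is drawn, and

$$p\le b_{t,k}\le p+\sqrt{w_t}\,|g_{t,k}| .$$

By the triangle inequality in $L^2$ and (A2), it follows that $\sqrt{\mathbb E_tb_{t,k}^2}-\mathbb E_tb_{t,k}\le\sigma\sqrt{w_t}\le\sigma w_t$. Apply Lemma 1 to $b_{t,k}$ and $u_{t,k}$ under $\mathbb E_t$. Here $G=G_{t,k}$ by (A1), and $\beta\le R_t$. Summing over $k$ gives

$$\frac{\|G_t\|^2}{2R_t}\le\mathbb E_t\Big[\langle G_t,u_t\rangle+\sigma w_t\|u_t\|^2\Big]. \tag{6}$$

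**Step 2: summation.** Since $\bar a_tb_{t,k}^2\ge\epsilon^2+v_{t,k}$, and $1-1/s\le\log s$ for $s>0$,

$$w_tu_{t,k}^2\le\frac{v_{t,k}-v_{t-1,k}}{\epsilon^2+v_{t,k}}\le\log\frac{\epsilon^2+v_{t,k}}{\epsilon^2+v_{t-1,k}} .$$

The right side telescopes in $t$. Jensen's inequality and Eq. (5) then give $\mathbb E\sum_{t=1}^Tw_t\|u_t\|^2\le d\,\ell_T$. Now sum Eq. (6) over $t$, take expectations, and apply Lemma 2 together with $w_t\ge1$:

$$\frac T2\,\mathbb E\frac{\|G_\tau\|^2}{R_\tau}\le\frac{(1-\mu)\Delta}{\eta}+\left(\frac{L\eta}{(1-\mu)^2}+\sigma\right)d\,\ell_T. \tag{7}$$

**Step 3: removing the denominator.** By Eq. (5), for $t\le T$ we have $\mathbb ER_t^2\le2\epsilon^2+2\,\mathbb E\|v_t\|_1/\bar a_t\le2\epsilon^2+2\sigma^2T$. Write $\|G_\tau\|^{4/3}=(\|G_\tau\|^2/R_\tau)^{2/3}(R_\tau^2)^{1/3}$. Hölder's inequality and Eq. (7) yield

$$\left(\mathbb E\|G_\tau\|^{4/3}\right)^{3/2}\le\sqrt{\mathbb ER_\tau^2}\;\mathbb E\frac{\|G_\tau\|^2}{R_\tau}\le B(T).\qquad\square$$
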